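# PROBABILITY INEQUALITIES WITH THE EXACT EXPONENT FOR GENERALIZED L-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized L-statistics of an exponential sample of size $n$. For kernels with even convex majorants, we bound the tail with the exact Cramér exponent and a factor linear in $n$ and in that exponent. A lower bound for the majorants themselves shows that the logarithm of their tail is determined up to a logarithmic error, uniformly in the kernels and the level. For power majorants of any fixed order $m>0$, the upper bound holds with $\sqrt n$ in place of $n$, and for $m=2$ this power of $n$ is optimal. The upper bounds follow from an inequality for arbitrary Borel kernels, which rests on a sharp Hardy-type inequality.

*Keywords:* order statistics, L-statistics, exponential bounds, large deviations, Hardy inequality, fractional integrals.

## 1. INTRODUCTION

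Let $X_{n:1}\le\dots\le X_{n:n}$ be the ordered values of $n$ independent observations with a common law. Given Borel functions $h_{ni}\colon\mathbb R\to\mathbb R$, called kernels, the sum

$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i})\tag{1}$$

is a *generalized L-statistic* [3], [19]. Linear kernels give the classical L-statistics, and the Cramér–von Mises statistic is a nonlinear example.

Unless stated otherwise, the observations are exponential with parameter 1. Put

$$\lambda_j=n+1-j,\qquad \mu_i=\mathbb EX_{n:i},\qquad (Au)_i=\sum_{j\le i}u_j/\lambda_j .$$

By Rényi's representation [17], $X_{n:i}=\mu_i+(A\xi)_i$, where $\xi_j=Z_j-1$ and the $Z_j$ are independent standard exponential variables.

Baklanov and Borisov [3] considered

$$\overline\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i}-\mu_i)\tag{2}$$

under the condition $|h_{ni}(t)|\le a_{ni}+b_{ni}|t|^m$ with $m\ge1$. Write $\|s\|=(\sum_i b_{ni}|s_i|^m)^{1/m}$, let $e_j$ be the coordinate vectors, and set

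$$\Lambda=\sum_i a_{ni},\qquad B^2=\sum_j\|Ae_j\|^2,\qquad H=\max_j\|Ae_j\|.$$

Their Theorem 1, in the slightly stronger form given by its proof, reads

$$\mathbb P\{\overline\Phi_n\ge\Lambda+r^m\}\le\exp\Big\{-\frac{r^2-2\beta r}{2(B^2+Hr)}\Big\},\tag{3}$$

where $\beta$ is an explicit upper bound for $\mathbb E\|A\xi\|$. It is derived from the inequality of Pinelis and Sakhanenko [16].

Other relevant results are of three kinds. The first is concentration for the product exponential measure, due to Talagrand [18] and Bobkov and Ledoux [6]. See [15] for two-sided estimates and [8] for applications to order statistics. These results replace $B^2$ by a weak variance, but they determine the exponent only up to a constant factor.

The second kind is asymptotic. It includes Cramér-type theorems for L-statistics [5] and large deviation principles [7], [12], [13]. These give the correct exponent as $n\to\infty$, under regularity assumptions on the weights or the functional.

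The third kind is nonlinear large deviation theory. The closest work is that of Augeri [2], whose inequality for exponential variables contains the exact logarithmic Laplace transform and an error term given by an expected supremum. In Section 3.2 we derive from it a bound that is never weaker than (3). That bound still shifts the level by at least $\beta$. In the Gaussian zone, such a shift changes an exponent of size $x$ by an amount of order at least $\sqrt x$.

In this paper we use the additive form of (1) to reduce the error in the exponent to $O(\ln n+\ln(2+x))$. We also show that the term $\ln n$ cannot be removed. The basic inequality requires no convexity, smoothness or growth of the kernels, and so it applies to samples from any distribution.

Our method adapts the weighted $L^2$ estimates of Gaffney, Aronson and Davies for the heat equation (see [1], [11]) to fractional integration. One step is a version of the known inequality $\operatorname{Re}(T^{-1})\le(\operatorname{Re}T)^{-1}$ for accretive operators, and of its extension to operator monotone functions (see [4]). A related logarithmic error, for Brownian motion and regular data, was found by Chaintron and Daudin [10].

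## 2. PROBABILITY INEQUALITIES

For $u\in(-1,\infty)^n$, put

$$I(u)=\sum_{j=1}^n c(u_j),\qquad c(z)=z-\ln(1+z).$$

This is the Cramér function of $\xi$. Let the functions $g_{ni}\colon[0,\infty)\to[0,\infty)$ vanish at $0$, and suppose that not all of them vanish identically. Define

$$G(u)=\sum_{i=1}^n g_{ni}\big(|(Au)_i|\big),\qquad K(y)=\inf\{I(u):G(u)\ge y\}.$$

**THEOREM 1.** *Suppose that the kernels in* (2) *satisfy $|h_{ni}(t)|\le a_{ni}+g_{ni}(|t|)$. Let $y>0$ and $x=K(y)$. Then $\mathbb P\{\overline\Phi_n\ge\Lambda+y\}\le\mathbb P\{G(\xi)\ge y\}$, with equality for $h_{ni}(t)=a_{ni}+g_{ni}(|t|)$, and the following bounds hold.*

(i) *If $g_{ni}(t)=b_{ni}t^m$ with $m>0$, then*

$$\mathbb P\{G(\xi)\ge y\}\le 80\max\{1,m\}\sqrt{n(1+x)}\;e^{-x}.\tag{4}$$

(ii) *If the $g_{ni}$ are convex, then*

$$\frac{e^{-x}}{40(1+x)}\le\mathbb P\{G(\xi)\ge y\}\le14\,n(1+x)\,e^{-x}.\tag{5}$$

Both parts apply under the hypotheses of [3]. In particular, for all $n$, all $m\ge1$, all weights and all $y>0$,

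$$\big|\ln\mathbb P\{G(\xi)\ge y\}+K(y)\big|\le\ln\big(40n(1+K(y))\big).$$

Let us compare the exponents in this case. Put $\sigma=\max\{\|Au\|:|u|_2\le1\}$, so that $\sigma\le B$. We show below that

$$r\le\sigma\sqrt{2K(r^m)}+HK(r^m),\qquad K(r^m)\le r/H.\tag{6}$$

Hence $K(r^m)\ge r^2/(2(\sigma^2+Hr))$, which always exceeds the exponent in (3). For fixed $n$ and fixed weights, $K(r^m)\sim r/H$ as $r\to\infty$, while the exponent in (3) is equivalent to $r/(2H)$.

We now pass to arbitrary kernels. Put

$$\Phi(u)=\sum_{i=1}^n h_{ni}\big(\mu_i+(Au)_i\big),\qquad I^*(u)=c(u_1^+)+\sum_{j=2}^n c(u_j).$$

Thus $\Phi_n=\Phi(\xi)$, and $I^*$ differs from $I$ only in that a short first spacing costs nothing.

**THEOREM 2.** *Let the kernels in* (1) *be arbitrary Borel functions. Let $\Delta$ be a compact interval of length $|\Delta|$, and let $\varepsilon>0$. Suppose that a number $x\ge0$ satisfies $I^*(u)\ge x$ whenever $\operatorname{dist}(\Phi(u),\Delta)\le\varepsilon$. Then*

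$$\mathbb P\{\Phi_n\in\Delta\}\le3\sqrt{n(1+x)(1+|\Delta|/\varepsilon)}\;e^{-x}.\tag{7}$$

**COROLLARY.** *Let $Y_{n:i}$ be the order statistics of a sample with an arbitrary distribution function $F$, and put $Q(t)=F^{-1}(1-e^{-t})$. Let the $h_{ni}$ be nonnegative Borel functions and let $0<\varepsilon\le y$. Suppose that $I^*(u)\ge x\ge0$ whenever $\sum_i h_{ni}(Q(\mu_i+(Au)_i))\ge y-\varepsilon$. Then*

$$\mathbb P\Big\{\sum_{i=1}^n h_{ni}(Y_{n:i})\ge y\Big\}\le3n\sqrt{(1+x)y/\varepsilon}\;e^{-x}.\tag{8}$$

To obtain (8), apply Theorem 2 to the kernels $\min\{h_{ni}\circ Q,y\}$ with $\Delta=[y,ny]$.

*Remark.* Additivity is essential. The variable $I(\xi)$ is a convex function of the order statistics, and its Cramér exponent at the level $n/2$ equals $n/2$. Nevertheless $\mathbb P\{I(\xi)\ge n/2\}\to1$, because $\mathbb Ec(\xi_1)=0.577\ldots$

The proofs use the following properties of $c$:

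$$c(|z|)\le c(z),\qquad |z|\le\sqrt{2c(z)}+c(z)\qquad(z>-1),\tag{9}$$

$$\kappa c(z)\le c(\kappa z)\le\kappa^2c(z)\qquad(z\ge0,\ \kappa\ge1).\tag{10}$$

All of them follow from $c(z)=z^2\int_0^1t(1+tz)^{-1}dt$, except the second inequality of (9) for $z>0$. In that case write $z=w+w^2/2$ with $w>0$. Then $\ln(1+z)\le w$, so $c(z)\ge w^2/2$, and the inequality follows.

The main tool is the next lemma. It will be applied $n-1$ times, so the exact value of its constant matters. That value is attained for $U(s)=e^s$, $V(t)=e^{-t}$, where the operator has norm 1.

**LEMMA.** *Let $U,V\colon\mathbb R\to[0,\infty)$ be measurable, and suppose that $e(t-s)U(s)V(t)\le1$ for all $s<t$. Then, for every measurable $f\ge0$,*

$$\int_{\mathbb R}U(s)^2\Big(\int_s^\infty V(t)f(t)\,dt\Big)^2ds\le\int_{\mathbb R}f(t)^2\,dt.$$

*Proof of the Lemma.* By monotone convergence we may assume that, for some $M\ge1$, the functions $U,V,f$ are bounded by $M$ and vanish outside $D=[-M,M]$. We may also assume $V\not\equiv0$.

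We first construct a weight that interpolates between $V$ and $1/U$. Put $p_0=1/(2M)$, $p_1=eM^2$, and

$$\ell(\tau,z)=\min_{p_0\le p\le p_1}(pz-\tau\ln p),\qquad W(\tau,s)=\sup_{t:\,V(t)>0}\{\ln V(t)+\ell(\tau,t-s)\}.$$

The function $W$ is finite and Lipschitz on $\mathbb R^2$, and $\rho=-\partial_sW$ lies in $[p_0,p_1]$ wherever it exists. We claim that

$$V\le e^{W(0,\cdot)},\qquad U\le e^{-W(1,\cdot)}\quad\text{on }D.\tag{11}$$

The first inequality follows by taking $t=s$. For the second, let $s,t\in D$, so that $z=t-s\le1/p_0$. If $z\ge1/p_1$, the choice $p=1/z$ gives $e^{\ell(1,z)}\le ez$. Otherwise $p=p_1$ gives $e^{\ell(1,z)}\le M^{-2}$. In both cases $U(s)V(t)e^{\ell(1,z)}\le1$, which proves (11).

For $p,q>0$ we have $q/p-\ln q\ge1-\ln p$. Therefore

$$W(\tau+\delta,s-\delta/p)\ge W(\tau,s)+\delta(1-\ln p),\qquad\delta>0.$$

At a point of differentiability this gives $\partial_\tau W+\rho/p\ge1-\ln p$. Taking $p=\rho$ and using Rademacher's theorem, we get

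$$\partial_\tau W+\ln\rho\ge0\quad\text{almost everywhere}.\tag{12}$$

In view of (11), it suffices to prove, for $\phi=Vf$, that

$$\int_De^{-2W(1,s)}\Big(\int_s^M\phi\Big)^2ds\le\int_De^{-2W(0,s)}\phi(s)^2\,ds.\tag{13}$$

Both sides are continuous in $\phi\in L^2(D)$. So we may take $\phi$ smooth and supported in the interior of $D$.

Put $\phi_0=\phi$ and, for $\tau,p>0$,

$$\phi_\tau(s)=\frac1{\Gamma(\tau)}\int_0^\infty z^{\tau-1}\phi(s+z)\,dz,\qquad R_p\phi_\tau(s)=\int_0^\infty e^{-pz}\phi_\tau(s+z)\,dz.$$

These functions vanish for $s\ge M$, and $\phi_1(s)=\int_s^M\phi$.

By Fourier inversion, $\phi(s)=\int_{\mathbb R}e^{-qs}\gamma(\theta)\,d\theta$, where $q=1+i\theta$ and $\gamma$ is a Schwartz function. The functions $\phi_\tau$ and $R_p\phi_\tau$ are obtained by inserting the factors $q^{-\tau}$ and $q^{-\tau}/(p+q)$ in this integral. In particular, $\phi_\tau(s)$ is smooth on $[0,1]\times D$. We have

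$$-\ln q=\int_0^\infty\Big(\frac1{p+q}-\frac1{p+1}\Big)dp,\tag{14}$$

and the integrand is at most $|\theta|/(1+p)^2$ in modulus. Hence

$$\partial_\tau\phi_\tau=\int_0^\infty\Big(R_p\phi_\tau-\frac{\phi_\tau}{p+1}\Big)dp,\tag{15}$$

with absolute and uniform convergence on $[0,1]\times D$.

Fix $\tau$ and $p$, and put $w=e^{-W}\phi_\tau$ and $\chi=e^{-W}R_p\phi_\tau$. Since $(p-\partial_s)R_p\phi_\tau=\phi_\tau$, we have $w=(p+\rho)\chi-\partial_s\chi$ almost everywhere. As $\chi(M)=0$,

$$\int_Dw\chi=\int_D(p+\rho)\chi^2+\tfrac12\chi(-M)^2\ge\int_D(p+\rho)\chi^2 .$$

Combining this with $2w\chi\le w^2/(p+\rho)+(p+\rho)\chi^2$, we obtain

$$\int_Dw\chi\le\int_D\frac{w^2}{p+\rho}.$$

Now use (15), and then (14) with $\rho$ in place of $q$. This gives

$$\int_De^{-2W}\phi_\tau\,\partial_\tau\phi_\tau\le-\int_Dw^2\ln\rho.$$

The function $\tau\mapsto\int_Dw^2$ is Lipschitz on $[0,1]$. By (12), for almost all $\tau$,

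$$\frac12\frac{d}{d\tau}\int_Dw^2\le-\int_Dw^2(\partial_\tau W+\ln\rho)\le0.$$

Comparing $\tau=1$ with $\tau=0$ gives (13). ∎

*Proof of Theorem 2.* We treat the running value of the sum (1) as a second state variable $a$. A kernel acts on this variable by translation, which preserves Lebesgue measure.

Let $\Delta'$ be the closed $\varepsilon/2$-neighbourhood of $\Delta$, and put $\omega(t)=|t-\mu_n|/(2(1+x))$. For $t>0$ and $a\in\mathbb R$, define

$$\pi_n(t,a)=\mathbb I\{a+h_{nn}(t)\in\Delta'\},\qquad S_n(t,a)=x\big(1-\pi_n(t,a)\big)-\omega(t).$$

For $j=n,\dots,2$ and $s>0$, write $a'=a+h_{n,j-1}(s)$ and define

$$\pi_{j-1}(s,a)=\int_s^\infty\lambda_je^{-\lambda_j(t-s)}\pi_j(t,a')\,dt,$$

$$S_{j-1}(s,a)=\inf_{t>s}\big\{c(\lambda_j(t-s)-1)+S_j(t,a')\big\}.$$

Each $S_j$ is finite, because $\omega$ is $\frac12$-Lipschitz and $c(\lambda_jz-1)-z/2$ is bounded below for $z>0$. Each $S_j$ is also the infimum of a Borel function over some of its variables. Its strict sublevel sets are therefore analytic, so $S_j$ and its sections are Lebesgue measurable.

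Put

$$N_j=\int_0^\infty\!\!\int_{\mathbb R}\pi_j^2e^{2S_j}\,da\,dt.$$

We show that $N_{j-1}\le N_j$. In $N_{j-1}$, change the variable $a$ to $a'$. For fixed $a'$, consider the following functions, extended by zero to $(-\infty,0]$:

$$U(s)=\lambda_je^{\lambda_js+S_{j-1}(s,\,a'-h_{n,j-1}(s))},\quad V(t)=e^{-\lambda_jt-S_j(t,a')},\quad f(t)=\pi_j(t,a')e^{S_j(t,a')}.$$

For $z=t-s>0$, the definition of $S_{j-1}$ gives

$$U(s)V(t)\le\lambda_je^{-\lambda_jz+c(\lambda_jz-1)}=\frac1{ez}.$$

Applying the Lemma and integrating over $a'$, we get $N_{j-1}\le N_j$. Consequently,

$$N_1\le N_n\le|\Delta'|\int_{\mathbb R}e^{-2\omega}=2(1+x)(|\Delta|+\varepsilon).\tag{16}$$

Next we bound $S_1$ from below. By (9) and the Cauchy–Schwarz inequality,

$$|(Au)_n|\le1+\sqrt{\pi^2I^*(u)/3}+I^*(u)\le2\big(1+I^*(u)\big).$$

Hence

$$I^*(u)-\omega\big(\mu_n+(Au)_n\big)\ge\frac{xI^*(u)-1}{1+x}.$$

The right-hand side is always at least $-1$, and it is at least $x-1$ when $I^*(u)\ge x$.

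Let $|a|\le\varepsilon/2$. If $a+\Phi(u)\in\Delta'$, then $I^*(u)\ge x$ by hypothesis. Otherwise the first term of $S_n$ equals $x$. Unfolding the recursion, we obtain

$$c\big((nt-1)^+\big)+S_1(t,a)\ge x-1\qquad(t>0,\ |a|\le\varepsilon/2).\tag{17}$$

For the same $a$, independence of the spacings gives

$$\mathbb P\{\Phi_n\in\Delta\}\le\mathbb P\{a+\Phi_n\in\Delta'\}=\int_0^\infty ne^{-nt}\pi_1(t,a)\,dt.$$

By (17),

$$\int_0^\infty n^2e^{-2nt-2S_1(t,a)}dt\le ne^{2-2x}\Big(\int_0^1e^{-2z}dz+\int_1^\infty\frac{dz}{e^2z^2}\Big)=\frac{e^2+1}2\,ne^{-2x}.$$

Apply the Cauchy–Schwarz inequality in $t$, and then integrate over $|a|\le\varepsilon/2$. This yields

$$\varepsilon\,\mathbb P\{\Phi_n\in\Delta\}^2\le\frac{e^2+1}2\,ne^{-2x}N_1 .$$

Since $e^2+1<9$, inequality (7) follows from (16). ∎

*Proof of Theorem 1.* The first assertion is immediate. In both (i) and (ii), the $g_{ni}$ are continuous and nondecreasing, and $G$ is unbounded on $[0,\infty)^n$. The sublevel sets of $I$ are compact, so $K(y)$ is positive, finite and attained.

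Let $|u|$ denote the vector with coordinates $|u_j|$. Then $G(|u|)\ge G(u)$. By (9), $I(|u|)\le I(u)$ and $I(|u|)\le I^*(u)+c(1)$. Thus $K(y)$ is attained at a vector $u\ge0$, and

$$I^*(u)\ge K(y')-1+\ln2\quad\text{whenever }G(u)\ge y'>0.\tag{18}$$

For $g_{ni}(t)=b_{ni}t^m$ with $m\ge1$, the first inequality in (6) follows by applying (9) to the coordinates of a minimizer. The second follows by testing $u=(r/H)e_j$, where $\|Ae_j\|=H$.

*The upper bound in* (5). It is trivial for $x<1$. Let $x\ge1$ and $\eta=1/(4(1+x))$. Convexity gives $G(\kappa u)\ge\kappa G(u)$ for $\kappa\ge1$. By (10),

$$K((1-\eta)y)\ge(1-\eta)^2x\ge x-\tfrac12.$$

By (18), we may apply (8) to the kernels $g_{ni}(|t-\mu_i|)$, with $\varepsilon=\eta y$ and with $x-\frac32+\ln2$ in place of $x$. The resulting bound is at most $3e^{3/2}n(1+x)e^{-x}$, and $3e^{3/2}<14$.

*The bound* (4). It is trivial for $x<2$. Let $x\ge2$, and put

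$$\bar m=\max\{1,m\},\qquad\eta=\frac{\min\{1,m\}}{4x},\qquad y_k=(1+\eta)^ky.$$

Since $G$ is homogeneous of degree $m$, (10) and Bernoulli's inequality give

$$K((1-\eta)y_k)\ge(1+\eta)^{k/m}(1-\eta)^{2/m}x\ge\Big(1+\frac k{\bar m(4x+1)}\Big)\Big(x-\frac12\Big)\ge x-\frac12+\frac k{6\bar m}.$$

By (18), Theorem 2 applies with $\Delta=[y_k,y_{k+1}]$, $\varepsilon=\eta y_k=|\Delta|$, and exponent $x_k=x-\frac32+\ln2+k/(6\bar m)$. Moreover $1+x_k\le(1+x)e^{k/(18\bar m)}$. Summing over $k\ge0$, we find

$$\mathbb P\{G(\xi)\ge y\}\le\frac{3e^{3/2}}{\sqrt2}\sqrt{n(1+x)}\,e^{-x}\sum_{k\ge0}e^{-5k/(36\bar m)}.$$

The series is at most $1+36\bar m/5\le8.2\,\bar m$, and $3e^{3/2}/\sqrt2<9.6$. This proves (4).

*The lower bound in* (5). We use Cramér's change of measure. Let $u\ge0$ be a minimizer for $K(y)$. Then $G\le y$ on the convex set $\{I\le x\}$. Otherwise a point of this set could be moved slightly towards the origin to give $K(y)<x$.

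In particular $G(u)=y$. A subgradient of $G$ at $u$ is nonzero, since $G(0)<y$, and it is an outer normal to $\{I\le x\}$ at $u$. It is therefore a positive multiple of $\nabla I(u)$. It follows that

$$\{G(\xi)\ge y\}\supset\{Y\ge0\},\qquad Y=\sum_j\frac{u_j}{1+u_j}(\xi_j-u_j).$$

Let $\widetilde{\mathbb P}$ make the $Z_j$ independent and exponential with means $1+u_j$. Then $d\mathbb P/d\widetilde{\mathbb P}=e^{-x-Y}$. Under $\widetilde{\mathbb P}$, the variable $Y$ is centered and has a log-concave density. By (9), its standard deviation satisfies

$$s=|u|_2\le\sqrt{2x}+x\le1+\tfrac32x.$$

Put $\Psi(t)=\widetilde{\mathbb P}\{Y\ge t\}$. Both $\Psi$ and $1-\Psi$ are log-concave, and $\Psi(Y)$ is uniform on $[0,1]$. Jensen's inequality then gives Grünbaum's bounds $e^{-1}\le\Psi(0)\le1-e^{-1}$.

By Cantelli's inequality, $\Psi(-2s)\ge4/5$, so $\ln(\Psi(-2s)/\Psi(0))>2/9$. Log-concavity now gives $\Psi(t)\le\Psi(0)e^{-t/(9s)}$ for $t\ge0$. Therefore

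$$\mathbb P\{Y\ge0\}=e^{-x}\int_0^\infty e^{-t}\big(\Psi(0)-\Psi(t)\big)dt\ge\frac{e^{-x}}{e(1+9s)}\ge\frac{e^{-x}}{40(1+x)}.\qquad∎$$

## 3. DEPENDENCE ON THE SAMPLE SIZE

### 3.1. Optimality of the factor $\sqrt n$

The lower bound in (5) has the right order already for $n=1$. Indeed, for $r\ge1$ we have $\mathbb P\{|\xi_1|\ge r\}=e^{-c(r)}/(e(1+r))$. The next theorem shows that $\sqrt n$ in (4) cannot be replaced by a smaller power of $n$, whatever power of $1+x$ is allowed.

**THEOREM 3.** *For every $\gamma<1/2$ there are weights $b_{ni}\ge0$ and levels $y_n>0$ such that, for $g_{ni}(t)=b_{ni}t^2$, we have $K(y_n)=O(\ln n)$ and*

$$\mathbb P\{G(\xi)\ge y_n\}\ge n^\gamma e^{-K(y_n)}\quad\text{for all large }n.$$

*Proof of Theorem 3.* Fix $\delta\in(0,1)$ and $a>1$. Put

$$k=\lceil n^\delta\rceil,\qquad v_i=\sum_{j\le i}\lambda_j^{-2},\qquad T=\ln(v_{n-k}/v_k)\sim2(1-\delta)\ln n.$$

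Let $y_n=aT$. Let $b_{ni}=1/v_{i-1}-1/v_i$ for $k<i\le n-k$, and $b_{ni}=0$ otherwise. Then $\|s\|$ is the norm in $L^2([v_k,v_{n-k}],v^{-2}dv)$ of the step function equal to $s_i$ on $(v_{i-1},v_i]$.

For $k<i\le n-k$, each of the last $k$ terms of $v_{i-1}$ is at least $(2\lambda_i)^{-2}$. Hence

$$\lambda_i^{-2}\le4v_{i-1}/k,\qquad H^2\le4/k.\tag{19}$$

Let $f$ be the piecewise linear function with $f(0)=0$ and $f(v_i)=(Au)_i$. Then $\int f'^2=|u|_2^2$, and the classical Hardy inequality gives $\int f^2v^{-2}dv\le4|u|_2^2$. The step function differs from $f$ by at most $H|u|_2$ in norm. Thus $\sigma\le2+H$, and (6) gives

$$K(y_n)\ge(1-o(1))\,aT/8.\tag{20}$$

To estimate the probability we use two published results. By Komlós, Major and Tusnády [14], there are a Wiener process $w$ and positive absolute constants $C_1,C_2,C_3$ such that

$$\mathbb P\Big\{\max_{j\le n}|\xi_1+\dots+\xi_j-w(j)|>C_1\ln n+z\Big\}\le C_2e^{-C_3z},\qquad z>0.$$

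By Bryc and Dembo [9], a centered stationary Gaussian process $\zeta$ with covariance $e^{-|t|/2}$ satisfies

$$\lim_{T\to\infty}\frac1T\ln\mathbb P\Big\{\int_0^T\zeta(t)^2dt\ge aT\Big\}=-\frac{(a-1)^2}{8a},\qquad a>1.\tag{21}$$

Let $\widetilde w$ be the Wiener process obtained by parametrizing $\int_0^t\lambda_{\lceil s\rceil}^{-1}dw(s)$ by its variance. Discard an event whose probability decays faster than every power of $n$. On its complement, the coupling error and the oscillations of $w$ on all intervals $[j-1,j]$, $j\le n$, are at most $\ln^2n$. Summation by parts and (19) then give

$$|(A\xi)_i-\widetilde w(v)|\le3\lambda_i^{-1}\ln^2n\le6\sqrt{v/k}\,\ln^2n$$

for $v\in(v_{i-1},v_i]$ and $k<i\le n-k$. So the norms of $A\xi$ and $\widetilde w$ differ by at most $6\sqrt{T/k}\,\ln^2n\to0$.

The process $e^{-t/2}\widetilde w(e^t)$ has the law of $\zeta$, so the squared norm of $\widetilde w$ has the law of $\int_0^T\zeta^2$. From (20), (21) and the continuity of the limit in (21), we get

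$$\ln\mathbb P\{G(\xi)\ge y_n\}+K(y_n)\ge T\Big(\frac a8-\frac{(a-1)^2}{8a}-o(1)\Big)=T\Big(\frac14-\frac1{8a}-o(1)\Big).$$

For small $\delta$ and large $a$, this eventually exceeds $\gamma\ln n$. The probability is also bounded below by a fixed power of $1/n$, so (4) gives $K(y_n)=O(\ln n)$. ∎

### 3.2. Low levels

The upper bounds of Theorem 1 are informative only when $K(y)$ is at least of order $\ln n$. For completeness, we record a consequence of Augeri's inequality that covers the remaining levels.

**PROPOSITION.** *Let $g_{ni}(t)=b_{ni}t^m$ with $m\ge1$, and let $\beta\ge\mathbb E\|A\xi\|$. Then, for $z>0$,*

$$\mathbb P\Big\{\|A\xi\|\ge\beta+\sqrt{2(\sigma^2+2H\beta)z}+Hz\Big\}\le e^{-z}.\tag{22}$$

*Remark.* Inequality (22) implies (3) at every level. Indeed, if the exponent in (3) equals $z>0$, then

$$r=\beta+Hz+\sqrt{(\beta+Hz)^2+2B^2z}.$$

This is at least the level in (22), because $(\beta+Hz)^2\ge4H\beta z$ and $B\ge\sigma$.

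*Proof of the Proposition.* Put $\psi(t)=-\ln(1-t)$. Augeri [2, Proposition 2.5 of the arXiv version] proved that, for every finite $\mathcal V\subset(-1,1)^n$,

$$\ln\mathbb E\exp\max_{t\in\mathcal V}\sum_j\big(t_jZ_j-\psi(t_j)\big)\le\mathbb E\max_{t\in\mathcal V}\sum_j\psi(t_j)\xi_j.\tag{23}$$

Write $\|Au\|=\sup_{t\in\mathcal T}\langle t,u\rangle$, where $\mathcal T$ is countable and its elements satisfy $|t|_2\le\sigma$ and $|t_j|\le H$. Let $0<\theta<1/H$ and $L=1/(1-\theta H)$. Take a finite set $\mathcal V\subset\theta\mathcal T$.

On the right of (23), replace $\psi(t_j)$ by $Lt_j$, one index at a time. No step decreases the expectation. To see this, fix the variables other than $\xi_j$. The coordinate $t_j^*$ of a maximizer is nondecreasing in $\xi_j$, and $Lt-\psi(t)$ is nondecreasing for $|t|\le\theta H$. Chebyshev's association inequality then gives $\mathbb E(Lt_j^*-\psi(t_j^*))\xi_j\ge0$.

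The right side of (23) is therefore at most $L\theta\beta$. Also $\psi(t)-t\le Lt^2/2$ for $|t|\le\theta H$. Letting $\mathcal V$ increase to $\theta\mathcal T$, we obtain

$$\ln\mathbb Ee^{\theta(\|A\xi\|-\beta)}\le\frac{\theta^2v}{2(1-\theta H)},\qquad v=\sigma^2+2H\beta.$$

Markov's inequality with $\theta=\sqrt{2z}/(\sqrt v+H\sqrt{2z})$ gives (22). ∎
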